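# The number of overshoots in approximating from below a root of bounded variation

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Suppose that at time $n$ we choose a level $X_n$ and observe a response $y_n$ with mean $M_n(X_n)$, where the unknown function $M_n$ has a single zero $\theta_n$. Call $n$ an *overshoot* if $X_n>\theta_n$, and let $N_n$ be the number of overshoots up to time $n$. For a fixed regression function, Anbar [1] showed that a suitable bias $b_n$ in the recursion

$$X_{n+1}=X_n-a_n(y_n+b_n)\tag{1.1}$$

keeps $N_n$ bounded almost surely (a.s.). Isogai [9] studied (1.1) under two hypotheses on a moving root. Write $\log_2n=\log\log n$ and $r_n=(n^{-1}\log_2n)^{1/2}$. His Proposition 2.2 gives $X_n-\theta_n\to0$ when

$$\sum_n|\theta_{n+1}-\theta_n|<\infty.\tag{1.2}$$

His Theorems 3.1 and 3.2 give the rate $r_n$ and the boundedness of $N_n$ when

$$|\theta_{n+1}-\theta_n|=o\big(n^{-3/2}(\log_2n)^{1/2}\big).\tag{1.3}$$

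(In his Theorem 3.2, condition (3.1.1) has to be read with $O$ for $o$, as in his Example, since otherwise it contradicts (3.8). Our proofs do not use that theorem.)

We ask how much of the protection against overshoots can be extended from (1.3) to (1.2). Arbitrary procedures are allowed, including those which look for drift and retreat on finding it. The regression functions lie between two lines through the root, and the errors have a bounded moment of some order above two, with known bounds. The answer depends on the a.s. rate $w_n$ that the procedure is to have when nothing moves.

* If $w_n$ is of smaller order than
$$w_n^*=n^{-2/5}(\log_2n)^{1/5},$$
then some root satisfying (1.2) forces $\limsup N_n/n=1$. For Isogai's rate $r_n$, the increments of this root need exceed the order in (1.3) only by $\log_2n$ times an arbitrarily slowly growing factor.
* The rate $w_n^*$ itself is compatible with $N_n/n\to0$ for all roots satisfying (1.2). The recursion (1.1) with nonrandom $a_n,b_n$ cannot combine this property with any rate $o(n^{-1/3})$.
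* Let $w_n=n^{-\beta+o(1)}$ be no faster than $w_n^*$ and regular in the sense of Section 3. Put
$$H_n=w_n^{-3}\log n\quad(\beta<1/4),\qquad H_n=(nw_n^{-5}\log_2n)^{1/3}\quad(\beta>1/4).\tag{1.4}$$
Then $N_n=o(H_n)$ can be guaranteed under (1.2), while $N_n=O(g_n)$ cannot be guaranteed for any $g_n=o(H_n)$.

The lower bounds assume the rate at a single normal linear model. The matching procedures have the rate, with finitely many overshoots, for every fixed regression function in the class and for the moving ones of [9, Corollary 3.4]. At $\beta=1/4$ we find only the exponent of $N_n$.

Work on drift with a variation budget, such as Besbes, Gur and Zeevi [4], Baby and Wang [2] and Khodadadian [10], concerns regret or squared error and does not control the side of the error. Sahu and Wells [12] find a sampling cost of order $w^{-3}\log(1/w)$ for intervals of width $w$ that cover Lipschitz treatment effects at all times. The closest result known to us is that of Cai, Low and Ma [5]. For a fixed sample, they determined how far a confidence band can adapt to smoothness if it may miss a small part of the curve. The exponent $2/5$ corresponds to their limit for Lipschitz curves, and it is Ingster's testing exponent (see [8]).

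We also borrow from the theory of testing the second moment method for random bumps [8], the distinction between dense and sparse alternatives (Baraud [3]), the mixing over scales that produces an iterated logarithm (Spokoiny [13]), and the plan of testing before choosing a width (Hoffmann and Nickl [7]). What is added here is the almost sure threshold $w_n^*$, the sharp counts (1.4), and their attainment by sequential procedures that must test an unknown, time varying regression function from below.

Section 2 contains the definitions and three lemmas. The bounds are stated and proved in Section 3.

## 2. Preliminaries and auxiliary results

Fix $K\ge2$ and $2<p\le3$. A *model* is a family of laws of random variables $Y_n(x)$, Borel in $x$, with means $M_n(x)$. A *procedure* chooses $X_n$ as a measurable function of $y_1,\dots,y_{n-1}$ and an auxiliary random variable $Z_0$ whose law does not depend on the model. Given these, $y_n$ has the law of $Y_n(x)$ at $x=X_n$.

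Let $\mathscr V$ be the class of models that satisfy (1.2) and, for all $n$ and $x$,

$$M_n(x)=q_n(x)(x-\theta_n)\quad\text{with }K^{-1}\le q_n(x)\le K,\tag{2.1}$$

$$E|Y_n(x)-M_n(x)|^p\le K^p.\tag{2.2}$$

Unlike [9], we do not let the upper slope grow with $n$. Put $\theta_\infty=\lim\theta_n$. Let $\mathscr W$ consist of the models in $\mathscr V$ with

$$\theta_n-\theta_\infty=O(r_n),\tag{2.3}$$

which is weaker than (1.3). Let $\mathscr S$ consist of the models in $\mathscr W$ such that, for some function $M$,

$$\sup\{|M_n(x)-M(x)|:|x-\theta_\infty|\le n^{-1/4}\}=O(r_n).\tag{2.4}$$

Condition (2.4) holds for a fixed regression function. It also holds in the setting of [9, Corollary 3.4], with $M(x)=\alpha_1(x-\theta_\infty)$.

A procedure *approaches from below at rate $w_n$* if, a.s., $\theta_n-X_n$ is positive for all large $n$ and is $O(w_n)$. The letter $C$ denotes positive constants depending only on $K$ and $p$. Constants in a.s. $O$-statements may be random.

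For a sequence $\theta=\{\theta_n\}$, let $G(\theta)$ be the model in which $Y_n(x)$ is normal with mean $x-\theta_n$ and variance one. Then $G(0)\in\mathscr S$, and $G(\theta)\in\mathscr V$ under (1.2).

A *pattern* is a random sequence of the following form. Take $B$ consecutive blocks of $\ell$ times each, numbers $0\le\phi(i)\le1$, and independent identically distributed $\tau_1,\dots,\tau_B$ with $E\tau_b=0$, $E\tau_b^2=\gamma$ and $|\tau_b|\le A$. The pattern equals $\tau_b\phi(i)$ at the $i$th time of block $b$, and vanishes outside the blocks. Put

$$\chi=B\ell^2\gamma^2\exp(\ell A^2).$$

The first lemma shows that infinitely many patterns can be inserted without disturbing an almost sure property of the levels.

**LEMMA 2.1.** *Suppose that for each $j\ge2$ and all large $T$ we have a pattern $\Pi_j(T)$ with blocks in $(T/j,T]$ and $\chi\le\frac12\log_2T$. Let the integers $k_j$ increase fast enough. Independently for each $j$, draw $T_j$ uniformly from $\{j^k:k_j<k\le2k_j\}$, and then draw the pattern $\Pi_j(T_j)$. Let $\theta$ be the sum of these patterns. If an event concerning the levels of a procedure has probability one in $G(0)$, then it has probability one in $G(\theta)$ for almost every $\theta$.*

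PROOF. In $G(\theta)$ the variables $Z_n=X_n-y_n$, $n\ge1$, are independent $N(\theta_n,1)$ and independent of $Z_0$. The levels are fixed measurable functions of $(Z_0,Z_1,\dots)$. Let $P_\theta$ be the law of this sequence and $\bar P$ its average over $\theta$. By Fubini's theorem it is enough to prove $\bar P\ll P_0$.

Let $L_{jk}$ be the likelihood ratio with respect to $P_0$, averaged over the single pattern $\Pi_j(j^k)$. If $\vartheta,\vartheta'$ are independent copies of that pattern, the inequality $e^x\le1+x+x^2e^{|x|}$ gives

$$E_0L_{jk}^2=E\exp\sum_n\vartheta_n\vartheta_n'\le\big(1+\ell^2\gamma^2e^{\ell A^2}\big)^B\le e^\chi\le(k\log j)^{1/2}.$$

For rapidly increasing $k_j$, the intervals $(j^{k-1},j^k]$ in use are disjoint. The $L_{jk}$ are then independent under $P_0$, with mean one. Hence $L_j=k_j^{-1}\sum_kL_{jk}$ satisfies

$$E_0L_j^2\le1+k_j^{-1}(2k_j\log j)^{1/2}\le1+2^{-j}$$

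if $k_j$ is large. The product $L_2\cdots L_j$ is the density of $\bar P$ on the $\sigma$-field generated by the $Z_n$ with $n\le j^{2k_j}$. These products form an $L^2$-bounded martingale, so $\bar P\ll P_0$. ∎

For the upper bounds, divide time into *epochs* $E_k=\{n:2^k\le n<2^{k+1}\}$. Let $\underline\theta_k$ and $\bar\theta_k$ be the least and greatest root in $E_k$, and put $v_k=\sum_{n\in E_k}|\theta_{n+1}-\theta_n|$.

A *run of $R(u)$* in $E_k$ is a truncated form of (1.1) used on an interval of times. If the interval begins at $n_0$, then $X_{n_0}$ is the point of $[-u^{-1/2},u^{-1/2}]$ nearest to $X_{n_0-1}-u$. Thereafter

$$X_{n+1}=X_n-a(\psi(y_n)+u),\qquad a=u^2/(96K^3k),$$

where $\psi(y)$ is the point of $[-1/u,1/u]$ nearest to $y$. Whether $n$ belongs to the run must be decided before $y_n$ is seen. Put $t(u)=\lceil Kk/a\rceil$.

**LEMMA 2.2.** *Let $2^{-k/2}\le u_k\to0$, and consider at most one run of $R(u_k)$ in each $E_k$, in a model of $\mathscr V$. Write $u=u_k$ and $x=X_{n_0-1}$. Then a.s. the following statements hold for all large $k$.*

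(a) *At all times $n\ge n_0+t(u)$ of the run,*
$$\underline\theta_k-3Ku\le X_n\le\bar\theta_k-u/(4K).$$

(b) *If $|x|\le u^{-1/2}-u$, then throughout the run*
$$\min(x,\underline\theta_k)-3Ku\le X_n\le\max(x,\bar\theta_k)-u/(4K).$$

(c) *If $|x|\le u^{-1/2}-u$, the run has at most $Cku^{-3}\{(x-\theta_{n_0})^++v_k\}$ overshoots.*

PROOF. During the run let $\xi_n$ be $\psi(y_n)$ minus its conditional mean, and otherwise let $\xi_n=0$. Then $|\xi_n|\le2/u$, and its conditional variance is at most $K^2$. For $\lambda=u/(4K^2)$, the conditional mean of $e^{\pm\lambda\xi_n}$ is therefore at most $e^{\lambda^2K^2}=e^{\lambda u/4}$. By Markov's inequality, outside an event of probability $2\cdot4^ke^{-3k}$ we have

$$\Big|\sum_{n\in I}\xi_n\Big|\le\frac u4|I|+\Lambda\quad\text{for all intervals }I\subset E_k,\qquad\Lambda=12K^2k/u.\tag{2.2.1}$$

Thus (2.2.1) holds a.s. for all large $k$. The rest of the proof is deterministic.

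For $n\in E_k$ put

$$S_n=\sum_{2^k\le m<n}\xi_m,\qquad F_n=\min_{m\in E_k}\Big(S_m+\frac u4|n-m|\Big).$$

Then $|F_{n+1}-F_n|\le u/4$, and $0\le S_n-F_n\le\Lambda$ by (2.2.1). With $\kappa=a\Lambda=u/(8K)$, the sequence $\tilde X_n=X_n+a(S_n-F_n)$ satisfies $X_n\le\tilde X_n\le X_n+\kappa$.

Let $\eta_n$ be the conditional mean of $\psi(y_n)-y_n$. As long as $|M_n(X_n)|\le1/(2u)$, condition (2.2) gives $|\eta_n|\le K^p(2u)^{p-1}\le u/4$ for large $k$. Writing $q_n=q_n(X_n)$, we then have

$$\tilde X_{n+1}=(1-aq_n)\tilde X_n+aq_n(\theta_n-e_n),\tag{2.2.2}$$

where

$$e_n=q_n^{-1}(u+\eta_n+F_{n+1}-F_n)-a(S_n-F_n)\in[3\kappa,\,2Ku].$$

Let $I^*=[\underline\theta_k-2Ku,\ \bar\theta_k-3\kappa]$. By (2.2.2), $\tilde X_{n+1}$ is a convex combination of $\tilde X_n$ and a point of $I^*$. The roots are bounded, so induction shows that, for large $k$, the bound $|M_n(X_n)|\le3Ku^{-1/2}\le1/(2u)$ persists and $\tilde X_n$ stays in the convex hull of $I^*$ and $\tilde X_{n_0}$. Under the hypothesis of (b) we have $X_{n_0}=x-u$, and (b) follows.

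The distance from $\tilde X_n$ to $I^*$ is multiplied at each step by at most $1-a/K$. After $t(u)$ steps it is at most $2u^{-1/2}e^{-k}\le\kappa$. This gives (a).

Finally put $V_n=(\tilde X_n-\theta_n+3\kappa)^+$. By (2.2.2),

$$V_{n+1}\le(1-a/K)V_n+|\theta_{n+1}-\theta_n|,$$

so the sum of $V_n$ over the run is at most $(K/a)(V_{n_0}+v_k)$. Under the hypothesis of (c), $V_{n_0}\le(x-\theta_{n_0})^+$. Since $V_n>3\kappa$ at each overshoot, (c) follows. ∎

The last lemma concerns a test for drift which needs no knowledge of the individual variances. Let $y_n=\mu_n+\varepsilon_n$ be independent, with $\mu_n$ nonrandom, $E\varepsilon_n=0$ and $E|\varepsilon_n|^p\le K^p$. Suppose that the indices form at most $B$ disjoint groups $I_1,I_2,\dots$ of size $s$, where $B\ge1$. For real $\mu$ put

$$Q_t(\mu)=\sum_{j\le t}\ \sum_{\substack{m,n\in I_j\\ m\ne n}}(y_m-\mu)(y_n-\mu),\qquad d_n=\mu_n-\mu,\qquad D_j=\sum_{n\in I_j}d_n.$$

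Let $|D|^2$ and $|d|^2$ be the sums of the $D_j^2$ and of the $d_n^2$ over the first $t$ groups.

**LEMMA 2.3.** *There is a constant $C_0=C_0(K,p)$ such that the following statements hold for $k\ge3$, with $h=C_0s(B\log k)^{1/2}$ and $\delta=C(B^{1-p/2}+k^{-3})$.*

(a) *If $\mu$ is such that $Bs^2\max_nd_n^2\le h$, then $P\{\max_tQ_t(\mu)>3h\}\le\delta$.*

(b) *For each fixed $t$, with probability at least $1-\delta$,*
$$Q_t(\mu)\ge\tfrac12|D|^2-2|d|^2-2h\quad\text{for all real }\mu.$$

PROOF. Put $S_j=\sum_{I_j}\varepsilon_n$, $\zeta_j=S_j^2-\sum_{I_j}\varepsilon_n^2$ and $U_t=\sum_{j\le t}\zeta_j$. Then

$$Q_t(\mu)=|D|^2-|d|^2+2\sum_{j\le t}\sum_{n\in I_j}(D_j-d_n)\varepsilon_n+U_t.\tag{2.3.1}$$

The inequalities of Burkholder [6, Theorem 2.10] and Minkowski give $\|\sum f_i\|_p^2\le C\sum\|f_i\|_p^2$ for martingale differences $f_i$. Apply this first to partial sums of the $\varepsilon_n$, and then to $\zeta_j=2\sum_n\varepsilon_n\sum_{m<n}\varepsilon_m$, with $m,n\in I_j$. We obtain $\|\zeta_j\|_p\le Cs$.

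The $\zeta_j$ are independent and centred. The Fuk–Nagaev inequality [11, Corollary 1.8] states that

$$P\{|U_t|\ge x\}\le Cx^{-p}\sum_{j\le t}E|\zeta_j|^p+2\exp\Big(-\frac{x^2}{C\sum_{j\le t}E\zeta_j^2}\Big).$$

Combine it with Etemadi's inequality $P\{\max_t|U_t|\ge h\}\le3\max_tP\{|U_t|\ge h/3\}$. For a large enough $C_0$ this yields

$$P\{\max_t|U_t|\ge h\}\le C(B^{1-p/2}+k^{-3}).\tag{2.3.2}$$

In (a) we have $|D|^2\le h$, and the linear term in (2.3.1) has variance at most $4K^2sh$. By Kolmogorov's inequality, its maximum over $t$ exceeds $h$ with probability at most $4K^2s/h\le CB^{1-p/2}$. Together with (2.3.2), this proves (a).

For (b), note that as $\mu$ varies, the vector $(D_j)_{j\le t}$ stays in a fixed linear space of dimension at most two. Let $\pi$ be the projection of $(S_j)_{j\le t}$ on that space. Define $\pi'$ in the same way from $(d_n)$ and $(\varepsilon_n)$. Then $E|\pi|^2\le2K^2s$ and $E|\pi'|^2\le2K^2$. For every $\mu$, the linear term in (2.3.1) is at least

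$$-2|D||\pi|-2|d||\pi'|\ge-\tfrac12|D|^2-|d|^2-2|\pi|^2-|\pi'|^2.$$

Since $P\{2|\pi|^2+|\pi'|^2>h\}\le6K^2s/h$, (b) follows from (2.3.2). ∎

## 3. Results

A positive sequence $w_n\to0$ is called an *admissible rate of order $\beta$* if it is eventually nonincreasing and

$$w_n=O(w_{2n}),\qquad w_n=n^{-\beta+o(1)},\qquad w_n^*=O(w_n),\qquad\beta\ne1/4.\tag{3.1}$$

Then $0\le\beta\le2/5$, and the sequence $H_n$ of (1.4) is $O(n)$.

We shall use the fact that if $W_n\to0$ a.s., then there is a nonrandom $\epsilon_n\to0$ such that a.s. $|W_n|\le\epsilon_n$ for all large $n$. To see this, choose increasing $n_i$ with $P\{\sup_{n\ge n_i}|W_n|>1/i\}\le2^{-i}$, and put $\epsilon_n=1/i$ for $n_i\le n<n_{i+1}$.

**THEOREM 3.1.** *The following statements hold for every procedure.*

(i) *If $X_n=o(w_n^*)$ a.s. in $G(0)$, there is a nonrandom sequence $\theta$ satisfying (1.2) such that*
$$\limsup N_n/n=1\quad\text{a.s. in }G(\theta).$$

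(ii) *If $X_n=O(r_n)$ a.s. in $G(0)$ and $\lambda_n\to\infty$, the sequence in* (i) *can be chosen so that, for all large $n$,*
$$|\theta_{n+1}-\theta_n|\le\lambda_nn^{-3/2}(\log_2n)^{3/2}.$$

(iii) *Let $w_n$ be an admissible rate and $0<g_n=o(H_n)$. If $X_n=O(w_n)$ a.s. in $G(0)$, there is a nonrandom sequence $\theta$ satisfying (1.2) such that*
$$\limsup N_n/g_n=\infty\quad\text{a.s. in }G(\theta).$$

PROOF. In (i), choose a nonrandom $w_n$ with $r_n\le w_n=o(w_n^*)$ and $X_n=O(w_n)$ a.s. in $G(0)$. In (ii), take $w_n=r_n$. For each $j\ge2$ and all large $T$ we shall construct a pattern $\Pi_j(T)$ in $(T/j,T]$ and a number $\Delta>0$ with three properties:

(3.1.1) $\chi\le\frac12\log_2T$, and the expected total variation of the pattern is at most $j^{-2}$.

(3.1.2) $\Delta\ge cjw_n$ for all $n$ in the blocks, where $c>0$ does not depend on $j$ or $T$.

(3.1.3) With probability at least $1-j^{-2}$, the pattern equals $-\Delta$ at no fewer than $\nu_j(T)$ times. Here $\nu_j(T)=(1-5/j)T$ in (i) and (ii), and $\nu_j(T)=jg_T$ in (iii).

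Given these, form $\theta$ as in Lemma 2.1. Almost every $\theta$ satisfies (1.2), and by the Borel–Cantelli lemma it has the property in (3.1.3) for all large $j$. By Lemma 2.1, almost every $\theta$ also has $X_n=O(w_n)$ a.s. in $G(\theta)$. Fix such a $\theta$. By (3.1.2), a.s. for all large $j$, each time at which the $j$th pattern equals $-\Delta$ is an overshoot. Hence $N_{T_j}\ge\nu_j(T_j)$ for all large $j$, which gives both upper limits.

*Construction for* (i) *and* (ii). Fix $j$ and put

$$\Delta=j\max_{T/j<n\le T}w_n,\qquad\ell=\Big\lfloor\frac{\log_2T}{8j^2T\Delta^4}\Big\rfloor,\qquad B=\Big\lfloor\frac{(1-1/j)T}{\ell}\Big\rfloor.$$

Let the last block end at $T$, and take $\phi(i)=\min\{1,\ ji/\ell,\ j(\ell-i)/\ell\}$. Let $\tau_b=-\Delta$ with probability $1-1/j$, and $\tau_b=(j-1)\Delta$ otherwise. Property (3.1.2) is immediate.

Since $r_T\le\Delta=o(w_T^*)$, we have $\ell\to\infty$ and $\ell/T\le1/\log_2T$, so $B\to\infty$ as $T\to\infty$. With $A=j\Delta$ we have $\ell A^2\le1/8$ and $\gamma\le j\Delta^2$. Therefore

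$$\chi\le T\ell j^2\Delta^4e^{1/8}\le\tfrac12\log_2T.$$

The expected total variation is at most

$$2B\,E|\tau_1|\le4T\Delta/\ell\sim32j^2(\Delta/w_T^*)^5\to0.$$

This proves (3.1.1). The fraction of the times up to $T$ at which the pattern equals $-\Delta$ tends in probability to $(1-1/j)^2(1-2/j)\ge1-4/j$. This proves (3.1.3).

The increments of the pattern vanish outside $[T/j-1,T]$ and are at most $j^2\Delta/\ell$ in absolute value. When $w_n=r_n$, this is at most $r_T^3$ times a constant depending only on $j$. Taking each $k_j$ large enough gives the bound in (ii).

*Construction for* (iii). Write $w=w_T$ and $H=H_T$, and let $\epsilon>0$ be a small number depending on $j$ but not on $T$. Put

$$\Delta=jw,\qquad\rho=\epsilon H/T,\qquad\ell=\lceil j^3\epsilon wH\rceil,\qquad B=\lfloor T/(2\ell)\rfloor,\qquad\phi=1.$$

Let the last block end at $T$. Let $\tau_b$ take each of the values $\pm\Delta$ with probability $\rho/2$, and be zero otherwise. This is possible for small $\epsilon$, since $H=O(T)$. The blocks lie in $(T/2,T]$, so (3.1) gives (3.1.2).

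The expected total variation is at most $2B\rho\Delta\le j^{-2}$. Since $wH\to\infty$, for large $T$ we have

$$\chi\le T\ell\rho^2\Delta^4e^{\ell\Delta^2}\le2j^7\epsilon^3\,\frac{H^3w^5}{T}\,\exp(2j^5\epsilon w^3H).\tag{3.1.4}$$

If $\beta>1/4$, then $H^3w^5/T=\log_2T$ and $w^3H=(Tw^4\log_2T)^{1/3}\to0$. If $\beta<1/4$, the right side of (3.1.4) is $T^{4\beta-1+2j^5\epsilon+o(1)}$. In both cases (3.1.1) holds when $\epsilon$ is small enough.

The number of blocks with $\tau_b=-\Delta$ is binomial with mean $B\rho/2\sim1/(4j^3w)\to\infty$. With probability tending to one, these blocks contain at least $\epsilon H/8$ times. This exceeds $jg_T$ for large $T$, which proves (3.1.3). ∎

The next theorem shows that the orders $w_n^*$ and $H_n$ in Theorem 3.1 are exact.

**THEOREM 3.2.** (i) *For each admissible rate $w_n$ there is a procedure, depending only on the rate, $K$ and $p$, such that*

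$$X_n-\theta_n\to0\quad\text{and}\quad N_n=o(H_n)\qquad\text{a.s. in every model of }\mathscr V,$$

*and which approaches from below at rate $w_n$ in every model of $\mathscr S$. If $\beta<1/4$, then $\mathscr S$ may be replaced by $\mathscr W$.*

(ii) *If $w_n/w_n^*\to\infty$, there is a procedure with $X_n-\theta_n\to0$ and $N_n=o(n)$ a.s. in every model of $\mathscr V$, which approaches from below at rate $w_n$ in every model of $\mathscr W$.*

PROOF. Write $T=2^k$. We define the procedures in $E_k$ for large $k$, and put $X_n=0$ in the earlier epochs.

*Step 1. Part* (i) *for $\beta<1/4$.* Run $R(w_T)$ throughout $E_k$. Since $t(w_T)=o(T)$, Lemma 2.2(a) applies to the last level of each late epoch, and these levels tend to $\theta_\infty$. Lemma 2.2(b) then gives $X_n\to\theta_\infty$.

The last level of $E_{k-1}$ is at most $\bar\theta_{k-1}\le\theta_T+v_{k-1}$. By Lemma 2.2(c), $E_k$ contains at most $CH_T(v_{k-1}+v_k)$ overshoots for large $k$. Since $\sum v_k<\infty$ and $H_T$ eventually increases to infinity, Kronecker's lemma gives $N_n=o(H_n)$.

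In a model of $\mathscr W$, all roots in $E_{k-1}\cup E_k$ are within $O(r_T)=o(w_T)$ of $\theta_\infty$. Parts (a) and (b) of Lemma 2.2, with (3.1), give $0<\theta_n-X_n=O(w_n)$ for large $n$.

*Step 2. The procedure in the remaining cases.* Call (i) with $\beta>1/4$ Case A, and (ii) Case B. In Case A put

$$u=w=w_T,\qquad s=\ell=\lceil wH_T\rceil,\qquad J=[-4K^2w,\ -w/(8K^2)].$$

In Case B let $\lambda=\min\{k,\ \inf_{n\ge T}w_n/w_n^*\}$, which tends to infinity, and put

$$u=T^{-9/20},\qquad w=\lambda w_T^*,\qquad\ell=\lceil Tw_T^*\rceil,\qquad s=\lceil\ell/\lambda\rceil,\qquad J=\{0\}.$$

In Case A, $\ell=T^{(1+2\beta)/3+o(1)}$ with $1/4<\beta\le2/5$. In both cases, for large $k$,

$$Tw^2\le s\le\ell\le T^{3/5+o(1)},\qquad r_T=o(u),\qquad u\le w,\qquad t(u)=o(T).\tag{3.2.1}$$

The epoch has up to three phases.

1. *Search.* Run $R(u)$ for $t(u)+1$ times, and call the last level $\hat x$.
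2. *Hold.* In each successive stretch of $\ell$ times, use the level $\hat x$ at the first $s$ times, called *probes*, and the level $\hat x-w$ at the others. Continue until the epoch ends or an alarm occurs.
3. *Retreat.* After an alarm, run $R(T^{-1/5})$ to the end of the epoch.

To define the alarm, for each $i=1,\dots,k$ divide the holding phase into *$i$-blocks* of $i\ell$ times. The probes of a complete $i$-block form a group of size $is$. Let $Q_t^{(i)}$ be the statistic of Lemma 2.3 for these groups, and put

$$B_i=T/(i\ell),\qquad h_i=C_0\,is\,(B_i\log k)^{1/2}.$$

An alarm occurs at the end of the $t$th $i$-block if $\min_{\mu\in J}Q_t^{(i)}(\mu)>3h_i$.

To study the time of the first alarm, condition on the history up to the end of the search, and imagine that holding continues to the end of the epoch. The responses at the probes are then independent, with means $\mu_n=M_n(\hat x)$, so Lemma 2.3 applies. Since $B_i\ge T^{1/3}$ for large $k$, its exceptional probabilities, summed over $i\le k$, are at most

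$$C\big(kT^{-(p-2)/6}+k^{-2}\big).\tag{3.2.2}$$

This is summable in $k$.

*Step 3. Convergence.* In a model of $\mathscr V$, Lemma 2.2(a) gives $\hat x\to\theta_\infty$ a.s. Hence the holding levels tend to $\theta_\infty$. Apply Lemma 2.2(b) first to the retreats and then to the searches. It follows that $X_n-\theta_n\to0$ a.s.

*Step 4. Approach from below.* Take a model of $\mathscr S$ in Case A, or of $\mathscr W$ in Case B. By Lemma 2.2(a) and (2.3), a.s. for all large $k$,

$$-4Ku\le\hat x-\theta_n\le-u/(8K)\qquad\text{for }n\in E_k\text{ and for }n=\infty.\tag{3.2.3}$$

Suppose that (3.2.3) holds. In Case A every $\mu_n$ lies in $J$. Also $|\hat x-\theta_\infty|\le(2T)^{-1/4}$, so by (2.4) the $\mu_n$ differ from one another by $O(r_T)$. In Case B we have $|\mu_n|\le4K^2u$. In either case some $\mu\in J$ has $\max|\mu_n-\mu|=O(T^{-9/20})$, with a nonrandom constant. By (3.2.1), uniformly in $i\le k$,

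$$h_i^{-1}B_i(is)^2\max(\mu_n-\mu)^2=O\big((Tk\ell)^{1/2}T^{-9/10}\big)\to0.$$

Lemma 2.3(a) and (3.2.2) show that a.s. there are only finitely many alarms.

By (3.2.3), the holding levels of late epochs are below the roots and within $Cw$ of them. Each late search starts from a holding level of the preceding epoch. Lemma 2.2(b) and $r_T=o(u)$ show that its levels are also below the roots, at distance $O(w_n)$. Here we use (3.1) in Case A and the definition of $\lambda$ in Case B.

*Step 5. The number of overshoots.* Take any model of $\mathscr V$, and fix $i\le k$. Let $\omega_j$ be the oscillation of the roots on the $j$th $i$-block. Then $\sum_j\omega_j\le v_k\le1$ for large $k$. We claim that for $\mu\in J$ and every probe $n$ of a complete block $j$,

$$|d_n|\le C\big(|D_j|/(is)+w+\omega_j\big).\tag{3.2.4}$$

If $\hat x-\theta_n$ vanishes or changes sign on these probes, then $|\mu_n|\le K\omega_j$. Otherwise the $\mu_n$ have one sign, so their average $\bar\mu=\mu+D_j/(is)$ has absolute value at least $K^{-1}\min|\hat x-\theta_n|$. In that case $|\mu_n|\le K^2|\bar\mu|+K\omega_j$. Since $|\mu|\le4K^2w$, (3.2.4) follows.

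Squaring and summing gives $|d|^2\le C(|D|^2/(is)+Tw^2+is)$. By (3.2.1) and $B_i\ge T^{1/3}$, for all large $k$ we obtain

$$2|d|^2\le\tfrac14|D|^2+h_i\qquad\text{for all }t\text{ and all }\mu\in J.\tag{3.2.5}$$

In Case B, set aside the overshoots at probes for the moment. Call a complete $i$-block *bad* if $\omega_j\le w/(16K^3)$ and, under continued holding, it contains an overshoot that has not been set aside. The bad blocks are determined by $\hat x$.

On a bad block in Case A we have $\hat x-\theta_n\ge-w/(16K^3)$, hence $\mu_n\ge-w/(16K^2)$. On a bad block in Case B we have $\hat x-\theta_n\ge w/2$, hence $\mu_n\ge w/(2K)$. In both cases

$$D_j\ge c_1isw\quad\text{for all }\mu\in J,\qquad c_1=1/(16K^2).$$

Put $m=\lfloor24h_i/(c_1isw)^2\rfloor+1$. If there are at least $m$ bad blocks, let $t$ be the index of the $m$th. Then $|D|^2>24h_i$ for all $\mu\in J$. Outside the exceptional event of Lemma 2.3(b), (3.2.5) gives

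$$Q_t^{(i)}(\mu)\ge\tfrac14|D|^2-3h_i>3h_i\qquad\text{for all }\mu\in J,$$

so an alarm has occurred by the end of this block.

By (3.2.2), a.s. for all large $k$ and all $i\le k$, the holding phase meets at most $m$ bad $i$-blocks. At most $16K^3v_k/w$ blocks have $\omega_j>w/(16K^3)$, and at most one is cut short by the end of the epoch. The overshoots of the holding phase that have not been set aside therefore number at most

$$C\Big\{\frac{\ell}{sw^2}\Big(\frac{T\log k}{i\ell}\Big)^{1/2}+\frac{i\ell v_k}{w}+i\ell\Big\}.\tag{3.2.6}$$

In Case A, since $\log k\sim\log_2T$, this is at most $CH_T(i^{-1/2}+iv_k+iw)$. Letting first $k$ and then $i$ tend to infinity shows that the count is $o(H_T)$. The search has only $T^{2\beta+o(1)}$ times. By Lemma 2.2(c) and Step 3, the retreat has $O(kT^{3/5})$ overshoots. Both are $o(H_T)$, because $H_T=T^{(1+5\beta)/3+o(1)}$. Since $n^{-1/3}H_n$ is eventually nondecreasing, summing over the epochs gives $N_n=o(H_n)$.

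In Case B take $i=1$. Then (3.2.6) is $O(T/\lambda+\ell)=o(T)$. There are $O(T/\lambda)$ probes, the search has $o(T)$ times, and the retreat has $O(kT^{3/5})$ overshoots. Hence $N_n=o(n)$. ∎

The test cannot be replaced by a better choice of the constants in Anbar's recursion.

**PROPOSITION 3.3.** *Consider (1.1) with arbitrary nonrandom $a_n,b_n$. If $X_n=o(n^{-1/3})$ a.s. in $G(0)$, there is a nonrandom $\theta$ satisfying (1.2) such that $\limsup N_n/n=1$ a.s. in $G(\theta)$.*

PROOF. Realize all the models $G(\theta)$ with the same $X_1$ and the same errors. Then

$$X_n=X_n^0+R_n,\qquad R_n=\sum_{m<n}c_{nm}\theta_m,\qquad c_{nm}=a_m\prod_{m<i<n}(1-a_i),$$

where $X_n^0$ is the level in $G(0)$. Choose a nonrandom $w_n$ with $r_n\le w_n=o(n^{-1/3})$ such that a.s. $|X_n^0|\le w_n$ for large $n$. Given $X_1$, the variable $X_n^0$ is normal with variance $\sum_mc_{nm}^2$. Since $P\{|X_n^0|\le w_n\}\to1$, this variance is at most $w_n^2$ for large $n$.

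Use the patterns constructed for Theorem 3.1(i), but with $\ell=\lfloor1/(j\Delta^2)\rfloor$. Again $\ell\to\infty$ and $\ell/T\to0$, so (3.1.3) holds. For fixed $j$, the expected total variation is $O(T\Delta^3)\to0$. Let $\theta$ be the sum of independent patterns $\Pi_j(T_j)$, with nonrandom $T_j$ increasing so fast that their blocks are disjoint and (1.2) holds a.s.

Every block has $\ell\gamma\le1$. The Cauchy–Schwarz inequality on each block gives $ER_n^2\le\sum_mc_{nm}^2\le w_n^2$. Let $f_j$ be the fraction of the times in $(T_j/j,T_j]$ at which $R_n\le-\Delta/2$. By Chebyshev's inequality $Ef_j\le4/j^2$, so $f_j\to0$ for almost every $\theta$. At the other times of this interval $X_n>-\Delta$, a.s. for all large $j$. With (3.1.3) this gives $N_{T_j}/T_j\ge1-5/j-f_j\to1$. ∎

We end with three consequences of the two theorems.

**COROLLARY 3.4.** (i) *Among the procedures with $N_n/n\to0$ a.s. throughout $\mathscr V$, one approaches from below at rate $w_n^*$ throughout $\mathscr S$, and none has $X_n=o(w_n^*)$ a.s. in $G(0)$.*

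(ii) *Let $0<\beta<2/5$. Let $e(\beta)$ be the infimum of the numbers $e$ for which some procedure approaches from below at rate $n^{-\beta}$ throughout $\mathscr S$ and has $N_n=O(n^e)$ a.s. throughout $\mathscr V$. Then*

$$e(\beta)=\min\{3\beta,\ (1+5\beta)/3\}.$$

(iii) *If $g_n/\log n\to\infty$, some procedure has $X_n-\theta_n\to0$ and $N_n=O(g_n)$ a.s. throughout $\mathscr V$. No procedure has these properties with $g_n=\log n$.*

PROOF. For (i), use Theorem 3.1(i), and Theorem 3.2(i) with $w_n=w_n^*$, for which $H_n=n$.

For $\beta\ne1/4$, (ii) follows from Theorems 3.1(iii) and 3.2(i). The value at $1/4$ follows because $e(\beta)$ is nondecreasing.

For (iii), every positive sequence $\epsilon_n\to0$ is dominated by an admissible rate of order zero, namely

$$w_n=\sup_m\epsilon_m\min\{1,\ \log(m+1)/\log(n+1)\}.$$

Taking $\epsilon_n=(g_n^{-1}\log(n+1))^{1/3}$ and applying Theorem 3.2(i) proves the first assertion. Conversely, if $X_n\to0$ a.s. in $G(0)$, then $X_n=O(w_n)$ a.s. for some rate of this kind. Since $\log n=o(w_n^{-3}\log n)$, Theorem 3.1(iii) proves the second. ∎

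Two questions are not settled here. One is the logarithmic factor in the count at $\beta=1/4$. The other is the least order of $N_n$ for $\beta>1/4$ when the rate is required throughout $\mathscr W$ rather than $\mathscr S$.
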